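# Revocation in Distributed Access Control: Isolation, Hierarchy, and the Well-Founded Semantics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed autoepistemic logic (dAEL) was designed to support revocation without a global order on principals, to contain faulty principals, and to make access rights traceable. We study how far these aims can be met by any semantics that decides access from the set of issued statements. We consider finite *local* policies, in which the requirement on a principal depends only on what principals with access have said about that principal. A semantics is *isolating* if principals without access cannot change its outcome.

Our main theorem assumes a regularity condition that all two-valued policies and all quorum policies satisfy. If any isolating semantics enforces such a policy, even a randomized one, then a hierarchical semantics does. A two-valued local policy can be enforced with isolation exactly when its well-founded model is always two-valued, and the well-founded semantics is then the only way to do so. Quorum revocation requires a fixed seniority order.

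We also characterize two relaxations. If isolation is replaced by traceability, the well-founded semantics is the most permissive fail-secure semantics of every two-valued local policy. If only the verdicts of the well-founded model must be enforced, isolation is possible exactly when partial stable models never contradict each other.

## 1 Introduction

In distributed access control, principals decide among themselves who may use a resource, by delegating and revoking rights. A statement of either kind should count only if its issuer has access, so these decisions can be circular. Cramer, Van Hertum, Bogaerts and Denecker [2023] developed dAEL to handle such circularity. Three aims shape their proposal:

- no global order on the principals should be needed;
- a faulty principal should be contained;
- the source of every access right should be known.

They compare five semantics on example scenarios and recommend the well-founded one.

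To see the difficulty, suppose that $C$ revokes $B$. Under the well-founded semantics, $B$ can answer by revoking $C$, and then neither has access. A principal without any rights has removed the rights of another. Designers of replicated data types know this as the *duelling admins* problem [Dougal 2026]. One may hope to prevent it by choosing another semantics, by demanding large majorities for revocation, or by randomizing.

In this paper we quantify over all semantics. A policy says, for each principal, which sets of statements about that principal require access, which forbid it, and which leave the decision open. A semantics is an arbitrary function from sets of statements to sets of principals. It is *correct* if its outcome satisfies the policy, counting only statements of principals with access. We prove the following.

1. **Isolation forces a hierarchy** (Theorem 4.2). Suppose that a regular local policy has a correct isolating semantics, possibly randomized. Then it has one that admits principals one at a time, irrevocably, using only the statements of those already admitted. For quorum revocation the order can be fixed in advance (Corollary 4.4).
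2. **Isolation forces the well-founded semantics** (Theorem 4.3). A two-valued local policy has a correct isolating semantics if and only if its well-founded model is always two-valued. No other semantics is then correct and isolating.
3. **With traceability in place of isolation, the well-founded semantics is optimal** (Theorems 5.3 and 5.4). For two-valued local policies, it grants everything that any fail-secure, traceable semantics grants. For the revocation scheme of Cramer et al., a condition on single statements already implies this.
4. **A weaker form of correctness can avoid the hierarchy** (Theorem 6.2). We characterize the local policies for which it does. For threshold revocation among $n$ principals, tolerating $f$ faulty ones, the condition is $n>3f$.

The combinatorial core of the first result is an impossibility theorem of Cembrano, Fischer, Hannon and Klimm [2022] on impartial selection. We give a new, short proof of the form that we need.

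Section 2 motivates the model and Section 3 defines it. Sections 4, 5 and 6 contain the results above, and Section 7 treats complexity. We discuss related work in Section 8 and conclude in Section 9. The longer proofs are in the appendices.

## 2 Motivation

### 2.1 Retaliation

Cramer et al. show that an inconsistent theory affects other agents only where they refer to its author. But a revocation policy refers to everyone who might revoke, and a consistent theory can do great damage.

**Example 2.1.** Under *Strong Global Negative* (SGN) revocation [Hagström et al. 2001], the owner always has access. Anyone else needs a delegation from a principal with access, and no revocation from such a principal.

Let the owner delegate to $B,C,D_1,\dots,D_n$, and let $C$ revoke $B$. In the well-founded model everyone but $B$ has access. Now let $B$ revoke $C,D_1,\dots,D_n$. Every principal except the owner becomes undefined and is therefore locked out.

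Another semantics for SGN cannot make revoked principals powerless. If only $C$ revokes $B$, then $C$ stays and $B$ goes. If $B$ is then powerless, mutual revocation must have the same outcome. By symmetry it must also have the opposite outcome. Dougal [2026] makes essentially this observation.

### 2.2 Quorums and discretion

That argument uses the fact that a single revocation is decisive. Consider instead a committee of 100 with two requirements: a member revoked by 67 remaining members must go, and a member revoked by fewer than 34 must stay. In between, the semantics may choose.

No two factions can now each force the other out. There is also much freedom that a semantics could use to neutralize expelled members. Our policies therefore have three values, so that they can express such minimal requirements.

### 2.3 What a semantics may use

We place no restriction on how a semantics is computed. It may use names, the whole delegation graph, and any data carried by the statements. We make two assumptions.

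First, the outcome depends only on the set of statements and possibly on random choices. There is no trusted record of the order in which statements were issued. Second, any subset of the available statements may be issued. Both assumptions hold for delegations and revocations in dAEL.

## 3 Formal Preliminaries

We use the truth values $\mathbf f<\mathbf u<\mathbf t$. We fix a finite set $N$ of principals and a finite set $M$ of *statements*. Each statement has an *issuer* and a *subject* in $N$, and is said to be *about* its subject.

A *profile* is a set $x\subseteq M$. We write $x_j$ for its statements about $j$, and $x|A$ for its statements issued by members of $A$.

### 3.1 Policies

**Definition 3.1.** A *local policy*, or simply a *policy*, is a family of functions $P_j:2^{M_j}\to\{\mathbf t,\mathbf u,\mathbf f\}$ for $j\in N$. A set $A\subseteq N$ is *correct* for a profile $x$ if
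$$P_j(x_j|A)\neq\mathbf f\ \text{ for all } j\in A,\qquad P_j(x_j|A)\neq\mathbf t\ \text{ for all } j\notin A.$$
The policy is *two-valued* if it never takes the value $\mathbf u$. It is *regular* if $P_j(c)=\mathbf u$ and $c\subseteq c'$ imply $P_j(c')\neq\mathbf t$.

Regularity says that further statements cannot turn discretion into entitlement. Every two-valued policy is regular, whatever Boolean functions it uses.

**Example 3.2.** In an *SGN policy* there is an owner $o$, with $M_o=\emptyset$ and $P_o(\emptyset)=\mathbf t$. The statements are delegations and revocations, at most one of each kind per ordered pair of principals. For $j\ne o$, we set $P_j(c)=\mathbf t$ if $c$ contains a delegation and no revocation, and $P_j(c)=\mathbf f$ otherwise.

**Example 3.3.** In a *quorum policy* there is one statement "$k$ revokes $j$" for each $k\neq j$. Each $j$ has upward closed families $\mathit{Must}_j\subseteq\mathit{May}_j$ of nonempty subsets of $N\setminus\{j\}$. If $V$ is the set of issuers of $c$, then $P_j(c)$ is $\mathbf f$ for $V\in\mathit{Must}_j$, is $\mathbf t$ for $V\notin\mathit{May}_j$, and is $\mathbf u$ otherwise. Quorum policies are regular. We use two special cases.

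- In the *$(a,b)$-threshold policy*, where $1\le a\le b\le |N|-1$, the family $\mathit{May}_j$ consists of the sets of size at least $a$, and $\mathit{Must}_j$ of those of size at least $b$.
- In the *unilateral policy* of a loopless digraph on $N$, both families consist of the sets that contain an in-neighbour of $j$.

### 3.2 Semantics

**Definition 3.4.** A *semantics* is a function $F:2^M\to2^N$. It is

- *correct* if $F(x)$ is correct for every profile $x$;
- *isolating* if $x'|F(x)=x|F(x)$ implies $F(x')=F(x)$;
- *hierarchical* if it is computed by a procedure of the following kind. Initially nobody is admitted. In each step, knowing only the principals admitted so far and their statements, the procedure either admits one more principal or stops and returns the admitted set.

Hierarchical semantics are isolating. Unless it always returns $\emptyset$, a hierarchical semantics has a *root*: the first principal admitted, who has access in every profile.

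**Definition 3.5.** A *lottery* assigns to each profile $x$ a probability distribution $\mu_x$ on $2^N$. It is *correct* if $\mu_x$ is supported on the sets correct for $x$. It is *isolating* if $x'|A=x|A$ implies $\mu_{x'}(A)=\mu_x(A)$.

A correct isolating semantics is a special case of a correct isolating lottery.

### 3.3 Policies in dAEL

In dAEL, $K_k\varphi$ means that agent $k$ supports $\varphi$. Given a profile $x$, let the theory of each principal $k$ consist of the members of $x|\{k\}$, read as atoms. For a statement $e$ issued by $k$, abbreviate $K_m\,\mathit{access}(k)\wedge K_k e$ by $\hat e$, where $m$ is an additional agent that holds the policy.

For all $G\subseteq H\subseteq M_j$ such that $P_j$ is $\mathbf t$ on every set between $G$ and $H$, the theory of $m$ contains
$$\bigwedge_{e\in G}\hat e\ \wedge\bigwedge_{e\in M_j\setminus H}\neg\hat e\ \Rightarrow\ \mathit{access}(j).$$
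If $P_j$ merely avoids $\mathbf f$ on these sets, we include the same rule with an extra premise $K_m d$. The rule $\neg K_m d\Rightarrow d$ keeps this premise undefined.

These are rule formulas with atomic heads, so the dAEL approximator acts on them as on a logic program [Cramer et al. 2023, Section 7]. The next definition spells out the resulting models. Our proofs use only this definition.

**Definition 3.6.** For $v\in\{\mathbf t,\mathbf u\}$ and $X,Y\subseteq N$, let $\Phi^v_x(X,Y)$ be the set of all $j$ that have a *witness* $G\subseteq x_j|X$ such that
$$P_j(c)\ge v\quad\text{whenever}\quad G\subseteq c\subseteq G\cup x_j|Y.$$
Let $\Gamma^v_x(Y)$ be the least fixpoint of $\Phi^v_x(\cdot,Y)$. A *partial stable model* of $x$ is a pair $(L,U)$ with
$$L\subseteq U,\qquad L=\Gamma^{\mathbf t}_x(U),\qquad U=\Gamma^{\mathbf u}_x(L).$$
Principals in $L$ are *true*, those outside $U$ are *false*, and the others are *undefined*. The model is *two-valued* if $L=U$.

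The operator $\Phi^v_x$ is monotone in $X$ and antitone in $Y$, and $\Phi^{\mathbf t}_x\subseteq\Phi^{\mathbf u}_x$. When $X\subseteq Y$, we have $j\in\Phi^v_x(X,Y)$ exactly if $P_j\ge v$ on every set between $x_j|X$ and $x_j|Y$. For two-valued policies we drop the superscript.

A pair is *more precise* if $L$ is larger and $U$ is smaller. The *stable operator* $(L,U)\mapsto(\Gamma^{\mathbf t}_x(U),\Gamma^{\mathbf u}_x(L))$ is monotone in precision and preserves $L\subseteq U$. Iterating it from $(\emptyset,N)$ yields the least precise partial stable model, the *well-founded model* $(L(x),U(x))$ [Denecker et al. 2000]. For two-valued policies, $L(x)$ is the least fixpoint of $\Gamma_x\circ\Gamma_x$ [Van Gelder 1993].

The *well-founded semantics* is the function $x\mapsto L(x)$. For SGN it is the semantics recommended by Cramer et al.

**Lemma 3.7.** *Let $(L,U)$ be a partial stable model of $x$.*

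1. *It is a partial stable model of every $x'$ with $x'|U=x|U$.*
2. *It is the well-founded model of $x|U$.*
3. *If $\mu$ is a correct isolating lottery and $\mu_x(C)>0$, then $L\subseteq C\subseteq U$.*

*Proof.* (1) The set $\Phi^v_x(X,Y)$ depends only on $x|(X\cup Y)$. The iterations that compute $\Gamma^{\mathbf t}_x(U)$ and $\Gamma^{\mathbf u}_x(L)$ stay inside $U$, so they are the same for $x'$.

(2) Let $y=x|U$. Since nobody outside $U$ issues anything in $y$, we have $\Gamma^{\mathbf t}_y(N)=\Gamma^{\mathbf t}_y(U)=L$. Hence $L(y)\supseteq L$ and $U(y)\subseteq\Gamma^{\mathbf u}_y(L)=U$. Part (1) gives the reverse inclusions.

(3) Let $C$ be correct for $y$. Then $\Phi^{\mathbf t}_y(C,N)\subseteq C$, so $L=\Gamma^{\mathbf t}_y(N)\subseteq C$. For $j\in C$, the set $y_j|C$ contains $x_j|L$ and witnesses $j\in\Phi^{\mathbf u}_x(U,L)=U$. Thus $\mu_y$ is supported on sets between $L$ and $U$. By isolation, $\mu_x$ agrees with $\mu_y$ on these sets, so $\mu_x=\mu_y$. ∎

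## 4 Isolation and Hierarchy

We define a procedure that admits a principal only when no statement that could later take effect would forbid that principal's access. The main theorem says that if this procedure fails, then every isolating semantics fails.

**Definition 4.1.** Let $x$ be a profile and $A\subseteq N$. The set of *candidates* is the least $R\subseteq N\setminus A$ such that
$$j\notin A,\quad c\subseteq M_j|R,\quad P_j(x_j|A\cup c)=\mathbf t\qquad\text{imply}\qquad j\in R.$$
A candidate $r$ is *unassailable* if $P_r(x_r|A\cup c)\ne\mathbf f$ for all $c\subseteq M_r|R$.

The *seniority procedure* starts with $A=\emptyset$. If there are no candidates, it returns $A$. Otherwise it adds to $A$ the first unassailable candidate in some fixed enumeration of $N$, and repeats. It is *stuck* if there are candidates but none is unassailable.

Note that $c$ ranges over statements that could be issued, whether or not they belong to $x$. The procedure reads only $x|A$.

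**Theorem 4.2.** *For every regular local policy, the following are equivalent.*

1. *There is a correct isolating lottery.*
2. *There is a correct isolating semantics.*
3. *There is a correct hierarchical semantics.*
4. *The seniority procedure is not stuck on any profile.*

**Theorem 4.3.** *A two-valued local policy satisfies these conditions if and only if the well-founded model of every profile is two-valued. In that case the well-founded semantics is correct and isolating, and every correct isolating lottery returns $L(x)$ with probability 1.*

Theorem 4.3 assumes no minimality, groundedness or constructiveness of the semantics. Correctness and isolation alone single out the well-founded model. The theorem also gives undefined values a precise meaning: a single undefined principal in a single profile shows that no semantics can enforce the policy with isolation.

For quorum policies the hierarchy can be fixed in advance. It is then a global order of the kind that dAEL set out to avoid.

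**Corollary 4.4.** *A quorum policy has a correct isolating lottery if and only if there is a linear order $\prec$ on $N$ such that, for all $j$,*
$$V\in\mathit{Must}_j\quad\text{implies}\quad\{k\in V:k\prec j\}\in\mathit{May}_j.$$
*In particular, no threshold policy has one.*

Thus whenever a coalition is guaranteed the power to remove $j$, its members senior to $j$ must already suffice to permit the removal. The committee of Section 2.2 cannot be implemented with isolation.

The three results are proved in Appendix A. The next two examples show that Theorem 4.2 needs both locality and regularity.

**Example 4.5 (locality).** Take three principals who can revoke each other. Require that $j$ be denied exactly when both others have access and each of them revokes $j$ *and nobody else*. This requirement is not local.

Return $N\setminus\{j\}$ if both others revoke only $j$, and return $N$ if there is no such $j$. This semantics meets the requirement and is isolating. But every $j$ must be denied when it is silent and both others revoke only $j$. So no semantics with a root meets the requirement, and neither does the empty one.

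**Example 4.6 (regularity).** Take principals $1,2,3$, counted modulo 3, and a principal $w$. Each $i$ has two statements $\alpha_i,\beta_i$ about $w$. Principal $w$ has a statement $\delta_i$ about each $i$ and a statement $\sigma$ about itself. Let $P_i(\emptyset)=\mathbf u$ and $P_i(\{\delta_i\})=\mathbf t$, which is not regular.

A set of statements *singles out* $i$ if $i+1$ issues exactly $\alpha_{i+1}$ in it and $i+2$ issues exactly $\beta_{i+2}$. At most one $i$ is singled out. Let $P_w(c)=\mathbf f$ if $c$ singles out some $i$ and either contains $\sigma$ or contains no statement of $i$. Otherwise let $P_w(c)=\mathbf t$.

Return $\{i+1,i+2\}$ if $x$ singles out $i$, and $N$ otherwise. This semantics is correct and isolating. If $x$ singles out $i$ and contains $\alpha_i$ and all statements of $w$, then $\{i+1,i+2\}$ is the only correct set. Hence no correct semantics is hierarchical.

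## 5 Provenance and the Well-Founded Semantics

In this section all policies are two-valued. Suppose that we keep a policy such as SGN and give up isolation. We let principals without access cause denials, but we do not let them be a source of rights.

**Definition 5.1.** A semantics $F$ is *fail-secure* if it has the following two properties.

- *Soundness:* $P_j(x_j|F(x))=\mathbf t$ for every $j\in F(x)$.
- *Responsiveness:* $j\in F(x)$ whenever $P_j$ is $\mathbf t$ on every set between $x_j|F(x)$ and $x_j$.

Equivalently, $\Phi_x(F(x),N)\subseteq F(x)\subseteq\Phi_x(F(x),F(x))$. For SGN, responsiveness demands access only for the owner and for principals who have a delegation from someone with access and are revoked by nobody.

Cramer et al. appeal to a principle of Garg [2009], that the origin of any granted authority should be known. We give it a strong and a weak reading.

**Definition 5.2.** A semantics $F$ is *traceable* if, for every $x$, the members of $F(x)$ can be listed so that each keeps access in every $x'\subseteq x$ that retains all statements of those listed earlier.

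It is *accountable* if $j\in F(x)\setminus F(x\setminus\{e\})$ implies that the issuer of $e$ lies in $F(x)\setminus\{j\}$.

Accountability says that if your access depends on a statement, then that statement comes from somebody else who has access. Traceability implies accountability.

**Theorem 5.3.** *For every two-valued local policy, the well-founded semantics is fail-secure and traceable. Every fail-secure traceable semantics $F$ satisfies $F(x)\subseteq L(x)$ for all $x$.*

*Proof.* Write $(L,U)$ for the well-founded model of $x$. Since $L=\Phi_x(L,U)$ and $L\subseteq U\subseteq N$, the well-founded semantics is fail-secure.

Define the monotone operator
$$\Theta_x(X)=\Phi_x(X,\Gamma_x(X)).$$
It has $L$ as a fixpoint. If $\Theta_x(X)\subseteq X$, then $\Gamma_x(\Gamma_x(X))\subseteq X$ and hence $L\subseteq X$. So $L$ is its least fixpoint.

Let $x|X\subseteq x'\subseteq x$. For every $Y$, Definition 3.6 gives $\Phi_{x'}(Y,X)\subseteq\Phi_x(Y,X)$ and $\Phi_{x'}(X,Y)\supseteq\Phi_x(X,Y)$. Hence $\Gamma_{x'}(X)\subseteq\Gamma_x(X)$ and $\Theta_{x'}(X)\supseteq\Theta_x(X)$.

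List $L$ by the stages $X_i=\Theta_x^i(\emptyset)$. If $x|X_i\subseteq x'\subseteq x$, induction gives $X_{i+1}\subseteq\Theta_{x'}^{i+1}(\emptyset)\subseteq L(x')$. This proves traceability.

Now let $F$ be fail-secure and traceable. Suppose that $F(x)\not\subseteq L$, and let $t$ be the first listed member of $F(x)$ outside $L$. Since $t\notin\Phi_x(L,U)$, there is a set $c$ between $x_t|L$ and $x_t|U$ with $P_t(c)=\mathbf f$. For $j\in U$, let $G_j$ be a witness with which $j$ first enters the iteration computing $U=\Gamma_x(L)$. Define a profile $x'$ by
$$x'_j=\begin{cases}c&\text{if } j=t,\\ G_j\cup x_j|L&\text{if } j\in U\setminus(L\cup\{t\}),\\ x_j|L&\text{otherwise.}\end{cases}$$
Put $C=F(x')$. Since $x|L\subseteq x'\subseteq x$, traceability gives $t\in C$.

We have $L\subseteq C$, by induction along the iteration computing $L=\Gamma_x(U)$. Indeed, the issuers of the witness $G$ of $j$ entered earlier, so they lie in $L\cap C$. Moreover, $P_j$ is $\mathbf t$ between $G$ and $x'_j$. So responsiveness gives $j\in C$.

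The same argument, using $G_j$ for $j\notin L\cup\{t\}$, gives $U\subseteq C$ by induction along the iteration computing $U$. Hence $x'_t|C=c$, which contradicts soundness. ∎

For SGN, the weak reading of the principle is enough.

**Theorem 5.4.** *For every SGN policy, every fail-secure accountable semantics $F$ satisfies $F(x)\subseteq L(x)$ for all $x$.*

The proof is in Appendix B. So any fail-secure semantics for SGN that ever grants more than the well-founded one has a concrete flaw. In some profile, either a principal gains access by adding one statement of its own, or someone's access rests on a statement of a principal without access.

Theorem 5.4 does not extend to joint revocation.

**Example 5.5.** Let $B,C,D$ have access unless revoked. Principals $B$ and $C$ can revoke each other, and they can revoke $D$ only together. Define $F(x)=L(x)$, except that $F(x)=\{D\}$ when all four revocations are issued. In that profile $L(x)=\emptyset$, but withdrawing any one statement makes $D$ true. So $F$ is fail-secure and accountable.

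## 6 Isolation without Hierarchy

We now keep isolation and weaken correctness. Policies in this section need not be regular.

**Definition 6.1.** A semantics *respects the well-founded model* if $L(x)\subseteq F(x)\subseteq U(x)$ for all $x$. A *duel* is a profile with partial stable models $(L_1,U_1)$ and $(L_2,U_2)$ such that $L_1\not\subseteq U_2$.

By Lemma 3.7(3), every correct isolating semantics respects the well-founded model. The new requirement is weaker: an undefined principal may keep access even though others who keep access revoke it.

**Theorem 6.2.** *A local policy has an isolating semantics that respects the well-founded model if and only if it has no duel. In that case every profile $x$ has a most precise partial stable model $(L^*(x),U^*(x))$, and $U^*$ is the most permissive such semantics.*

*Proof.* Let $F$ be such a semantics, and let $(L,U)$ be a partial stable model of $x$. By Lemma 3.7(2), $L\subseteq F(x|U)\subseteq U$. Isolation then gives $F(x)=F(x|U)$. So $F(x)$ lies between the bounds of every partial stable model of $x$, and $x$ is not a duel.

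Conversely, suppose that there is no duel, and let $(L_i,U_i)$ range over the partial stable models of $x$. Then $\bigcup L_i\subseteq\bigcap U_i$. By monotonicity, the stable operator maps $(\bigcup L_i,\bigcap U_i)$ to a pair at least as precise as every $(L_i,U_i)$, and hence at least as precise as itself. Iteration therefore reaches a partial stable model, which is the most precise one.

The semantics $U^*$ respects the well-founded model. By the first paragraph, it contains every isolating semantics that does so.

It remains to prove isolation. Let $x'|U^*(x)=x|U^*(x)$. By Lemma 3.7(1), $(L^*(x),U^*(x))$ is a partial stable model of $x'$, so $U^*(x')\subseteq U^*(x)$. Then $x$ and $x'$ also agree on the statements of $U^*(x')$, and the reverse inclusion follows in the same way. ∎

**Corollary 6.3.** *An isolating semantics that respects the well-founded model exists*

1. *for the $(a,b)$-threshold policy on $n$ principals if and only if $n\le2b-a$;*
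2. *for a unilateral policy if and only if its digraph has no directed cycle of even length.*

*Proof.* For a quorum policy, a pair $L\subseteq U$ is a partial stable model exactly if two conditions hold for all $j$. First, $j\in L$ iff its revokers in $U$ do not form a set in $\mathit{May}_j$. Second, $j\notin U$ iff its revokers in $L$ form a set in $\mathit{Must}_j$.

In a duel, the sets $B=L_1\setminus U_2$ and $C=L_2\setminus U_1$ are disjoint, and $B\neq\emptyset$.

(1) A member of $B$ has at least $b$ revokers in $L_2$, fewer than $a$ of which lie in $U_1$. So $|C|\ge b-a+1$, and symmetrically $|B|\ge b-a+1$. Since $L_2$ is disjoint from $B$ and $|L_2|\ge b$, we get $n\ge2b-a+1$.

Conversely, if $n\ge2b-a+1$, take disjoint sets $B$ and $C$ of size $b-a+1$, and $a-1$ further principals who revoke all of $B\cup C$. Let all members of $B$ revoke all members of $C$, and vice versa. Both $N\setminus B$ and $N\setminus C$ give two-valued partial stable models, so this profile is a duel.

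(2) In a duel, every member of $B$ has an in-neighbour in $C$, and vice versa. This yields an even cycle. Conversely, the revocations along an even cycle form a duel, since either alternate half of the cycle can be the set of false principals. ∎

**Example 6.4.** Let $f\ge1$, $n\ge2f+1$, $a=f+1$ and $b=n-f$. The condition of Corollary 6.3 becomes $n>3f$. When it holds, $U^*$ treats all principals alike and gives three guarantees:

- any $n-f$ principals who do not revoke each other keep access;
- anyone whom they all revoke loses access;
- those who have lost access cannot change the outcome.

By Corollary 4.4, these guarantees cannot be strengthened to correctness.

## 7 Complexity

A designer will want to test whether a given policy can be enforced with isolation.

For unilateral policies, both versions of the test take polynomial time. By Corollary 4.4, correctness with isolation is possible exactly when the digraph is acyclic. The weaker requirement of Section 6 amounts to excluding an even directed cycle, which can be tested in polynomial time [Robertson et al. 1999; McCuaig 2004]. Delegation makes the problem harder.

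**Proposition 7.1.** *Given the set $M$ of statements of an SGN policy, it is coNP-complete to decide whether the policy has a correct isolating semantics. This holds even if $M$ contains only one revocation.*

*Proof.* By Theorem 4.3, a profile whose well-founded model is not two-valued certifies a negative answer, and it can be checked in polynomial time.

Given a digraph and distinct vertices $o,j,k$, it is NP-complete to decide whether some simple path from $o$ to $k$ passes through $j$ [Fortune et al. 1980]. Let $o$ be the owner, let the arcs not entering $o$ be the available delegations, and let $k$ be able to revoke $j$.

If such a path exists, its delegations together with the revocation leave $j$ undefined. If none exists, then in every profile $k$ is either unreachable from $o$ or reachable while avoiding $j$. So $k$ is false or true. Since $\Gamma_x(Y)$ depends only on whether $k\in Y$, the well-founded model is two-valued. ∎

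## 8 Related Work

We first discuss work on revocation, and then the results from other areas on which we build.

### 8.1 Revocation in distributed systems

Cramer and Casini [2017] evaluate revocation schemes against postulates and interpret circular revocations by the well-founded semantics. Cramer et al. [2023] argue for this choice by comparing five semantics on examples. Theorems 4.3, 5.3 and 5.4 support their choice against all semantics in our model. Corollary 4.4 shows that their aim of avoiding a global order conflicts with full containment of revoked principals.

Isolation is a form of non-interference [Goguen and Meseguer 1982] in which the outcome itself determines who must not interfere.

For duelling admins, Kleppmann [2025] discusses ranking principals by seniority. Dougal [2026] examines several designs, argues from the two-party duel that outside information is needed, and introduces an arbiter. Our results also cover the quorum policies in which no duel exists. They show that seniority remains necessary for correctness, and they identify exactly when it can be avoided by weakening correctness as in Section 6.

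### 8.2 Impartial selection and fixpoint semantics

In impartial selection, members of a group nominate each other, and nobody may influence their own selection [Alon et al. 2011; Holzman and Moulin 2013]. Cembrano et al. [2022] prove that every deterministic impartial mechanism has an input on which someone is nominated by all others, yet no nominated member is selected.

This is the closest earlier result. Selecting the first expelled principal turns an isolating semantics into an impartial mechanism, so their theorem already implies that threshold policies have no correct isolating semantics. Lemma A.1 is a mild extension of it. Their proof uses a randomized relaxation, symmetrization and ordered partitions. Ours uses the cancellation of cycles familiar from proofs of the matrix-tree theorem [Zeilberger 1985]. What Section 4 adds is the passage from that obstruction to a complete hierarchy, for all regular local policies including those with delegation, and the uniqueness of the well-founded semantics.

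The difference between isolating and hierarchical semantics parallels that between stable and sequential functions [Berry 1978]. Examples 4.5 and 4.6 adapt the standard three-party separating example, which also underlies the processes without causal order of Baumeler and Wolf [2016].

Papadimitriou and Yannakakis [1997] relate totality of the well-founded semantics to stratification, quantifying over all programs of a given syntactic shape. Theorem 4.3 instead fixes the policy and quantifies over semantics. Rahwan and Larson [2008] study when the grounded semantics of argumentation is strategy-proof. Section 5 addresses the converse question of which semantics can be safe.

The use of a most precise fixpoint goes back to Kripke [1975]. The link between even cycles and multiple models is classical [You and Yuan 1994], and the count in Corollary 6.3 is a quorum intersection argument [Malkhi and Reiter 1998]. Theorem 6.2 shows that these conditions characterize isolation for semantics that respect the well-founded model.

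## 9 Conclusion and Future Work

A regular local policy can be enforced with isolation only if a hierarchy can enforce it. For two-valued local policies, the well-founded semantics achieves correctness and isolation whenever any semantics does, and it is always the most permissive fail-secure, traceable semantics. Enforcing only the well-founded verdicts allows isolation exactly when there are no duels.

Our model excludes protocols in which principals must acknowledge each other's statements, bounds on how many revocations one principal may issue, and lotteries that may violate the policy with small probability. It would be useful to know how much of each is needed to remove the hierarchy. We also leave open which policies besides SGN satisfy the conclusion of Theorem 5.4.

## Appendix A. Proofs of Theorems 4.2 and 4.3 and Corollary 4.4

We begin with the combinatorial core, which extends the theorem of Cembrano et al. [2022].

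**Lemma A.1.** *Let $R$ be a nonempty set of principals, and let $Z$ be a set of statements whose issuers and subjects lie in $R$. Let $g_j,h_j\subseteq Z_j$ for $j\in R$. There are no functions $p_j:2^Z\to\mathbb R$, for $j\in R$, such that*

1. *$p_j(z)$ does not depend on the statements issued by $j$;*
2. *$p_j(z)=0$ whenever $z_j=g_j$;*
3. *$\sum_{k\in R}p_k(z)=1$ whenever $z_j=h_j$ for some $j\in R$.*

*Proof.* Suppose that such functions exist. Let $Z'$ be the symmetric difference of $g=\bigcup g_j$ and $h=\bigcup h_j$. We consider only sets $z$ that agree with $g$ outside $Z'$. For $e\in Z'$, let $\xi_e=1$ if $z$ agrees with $g$ on $e$, and $\xi_e=0$ otherwise. Expand $q=1-\sum_jp_j$ as a multilinear polynomial:
$$q=\sum_{S\subseteq Z'}w(S)\prod_{e\in S}\xi_e.$$
Setting all variables about $j$ to 0 gives $z_j=h_j$, so by (3) it makes $q$ vanish identically. Hence every $S$ with $w(S)\neq0$ contains a statement about every member of $R$.

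For $T\subseteq R$, let $S_T$ be the set of members of $S$ with subject in $T$. Obtain $q_T$ from $q$ by setting all variables with subject outside $T$ to 1. The coefficient of $\prod_{e\in H}\xi_e$ in $q_T$ is
$$w_T(H)=\sum_{S:\,S_T=H}w(S).$$
By (2), $q_T$ is the corresponding restriction of $1-\sum_{j\in T}p_j$. Thus $w_\emptyset(\emptyset)=1$. By (1), no monomial of $p_j$ contains a statement issued by $j$. Therefore
$$w_T(H)=0\quad\text{if $T\neq\emptyset$ and every $j\in T$ issues a member of $H$.}\tag{A}$$

Fix a linear order on $Z'$. If $H$ contains a statement about $j$, let $\pi_H(j)$ be the issuer of the first one. Put $\varepsilon(T,H)=(-1)^\ell$ if $\pi_H$ is defined on all of $T$ and permutes $T$ with $\ell$ cycles. Otherwise put $\varepsilon(T,H)=0$. In particular, $\varepsilon(\emptyset,\emptyset)=1$.

If $w(S)\ne0$, then $\pi_S$ maps the finite nonempty set $R$ into itself, so it has $\ell\ge1$ cycles. The sets that it permutes are exactly the unions of these cycles. Hence $\sum_T\varepsilon(T,S_T)=(1-1)^\ell=0$. Exchanging the order of summation, we get
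$$0=\sum_Sw(S)\sum_T\varepsilon(T,S_T)=\sum_T\sum_H\varepsilon(T,H)\,w_T(H).$$
If $\varepsilon(T,H)\neq0$, then every $j\in T$ issues a member of $H$. By (A), only $T=\emptyset$ contributes, and the right-hand side equals 1. This is a contradiction. ∎

The next lemma turns this into an obstruction for policies.

**Lemma A.2.** *Let $R$ be a nonempty, linearly ordered set of principals. Let $Z$ be the set of all statements with issuer and subject in $R$, and let $y$ be a profile with $y|R=\emptyset$. Suppose that*

1. *for every $z\subseteq Z$, every set correct for $y\cup z$ contains all issuers of $y$;*
2. *every $j\in R$ has sets $g_j,h_j\subseteq Z_j$ such that $P_j(y_j\cup g_j)=\mathbf t$, $P_j(y_j\cup h_j)=\mathbf f$, and all issuers of $g_j$ precede $j$.*

*Then there is no correct isolating lottery.*

*Proof.* Let $\mu$ be one. Let $p_j(z)$ be the probability, under $\mu_{y\cup z}$, that $j$ is the first member of $R$ without access. We check the conditions of Lemma A.1.

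The value $p_j(z)$ is the total probability of a fixed family of outcomes, none of which contains $j$. By isolation it does not depend on the statements of $j$.

Let $z_j=g_j$, and let $C$ be a correct set containing all predecessors of $j$. Then $(y\cup z)_j|C=y_j\cup g_j$, so $j\in C$. Hence $p_j(z)=0$.

Let $z_j=h_j$. A correct set $C\supseteq R$ would give $(y\cup z)_j|C=y_j\cup h_j$, which forbids $j\in C$. So every correct set omits a member of $R$, and $\sum_kp_k(z)=1$.

This contradicts Lemma A.1. ∎

Consider a run of the seniority procedure on $x$. Let $r_1,\dots,r_s$ be the principals admitted before it returns or is stuck. Put $A_i=\{r_1,\dots,r_i\}$, let $R_i$ be the set of candidates for $A_i$, and put $B_i=A_i\cup R_i$.

**Lemma A.3.** *Let the policy be regular, let $i<s$, and let $r=r_{i+1}$. Then*

1. *$B_{i+1}\subseteq B_i$;*
2. *$P_r$ is not $\mathbf f$ on any set between $x_r|A_i$ and $x_r|B_i$;*
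3. *$P_r(x_r|A_i)=\mathbf t$.*

*Proof.* (1) Suppose that $j\notin A_{i+1}$, $c\subseteq M_j|(R_i\setminus\{r\})$ and $P_j(x_j|A_{i+1}\cup c)=\mathbf t$. The statements in $x_j|\{r\}\cup c$ are issued by members of $R_i$, so $j\in R_i\setminus\{r\}$. By minimality, $R_{i+1}\subseteq R_i\setminus\{r\}$.

(2) This holds because $r$ is unassailable.

(3) The value is not $\mathbf f$, by (2). Since $r$ is a candidate, some superset of $x_r|A_i$ has value $\mathbf t$. By regularity the value is not $\mathbf u$ either. ∎

**Proof of Theorem 4.2.** The implications (3)⇒(2)⇒(1) are immediate.

(4)⇒(3). The seniority procedure is hierarchical. Let it return $A=A_s$. By Lemma A.3(1), $A_i\subseteq A\subseteq B_i$ for all $i$. So Lemma A.3(2) gives $P_r(x_r|A)\neq\mathbf f$ for all $r\in A$. Since no candidates remain, $P_j(x_j|A)\neq\mathbf t$ for all $j\notin A$. Hence $A$ is correct.

(1)⇒(4). Suppose that the procedure is stuck on $x$, with $A=A_s$ and $R=R_s\neq\emptyset$. We apply Lemma A.2 to
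$$y=\bigcup_{i<s}x_{r_{i+1}}|A_i\ \cup\ \bigcup_{j\in R}x_j|A.$$
For every $z\subseteq Z$, the statements about $r_{i+1}$ in $y\cup z$ are exactly $x_{r_{i+1}}|A_i$. By Lemma A.3(3) and induction on $i$, every set correct for $y\cup z$ contains $A$. This is the first hypothesis.

Order $R$ by the stages of its inductive definition. That definition supplies the sets $g_j$. Since no candidate is unassailable, the sets $h_j$ exist as well. By Lemma A.2 there is no correct isolating lottery. ∎

**Proof of Theorem 4.3.** Suppose that the procedure is not stuck on $x$, and let $(L,U)$ be the well-founded model of $x$.

Each $B_i$ is closed under $\Phi_x(\cdot,A_i)$. Indeed, if $j\notin A_i$ has a witness $G\subseteq x_j|B_i$, then $P_j(x_j|A_i\cup G|R_i)=\mathbf t$, so $j\in R_i$. Hence $\Gamma_x(A_i)\subseteq B_i$.

We show by induction that $A_i\subseteq L$. This is trivial for $i=0$. If it holds for $i$, then $U=\Gamma_x(L)\subseteq\Gamma_x(A_i)\subseteq B_i$. For $i<s$, Lemma A.3(2) and two-valuedness then give
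$$r_{i+1}\in\Phi_x(A_i,B_i)\subseteq\Phi_x(L,U)=L.$$
At the end of the run $B_s=A_s$. So $U\subseteq A_s\subseteq L$, and the model is two-valued.

Conversely, suppose that all well-founded models are two-valued. The equation $L(x)=\Phi_x(L(x),L(x))$ says that $L(x)$ is correct. If $x'|L(x)=x|L(x)$, then $(L(x),L(x))$ is a partial stable model of $x'$ by Lemma 3.7(1). The well-founded model of $x'$ is two-valued and at most as precise, so $L(x')=L(x)$. Hence the well-founded semantics is isolating. Uniqueness follows from Lemma 3.7(3). ∎

**Proof of Corollary 4.4.** Given such an order, process the principals in that order. Deny $j$ exactly if its admitted revokers that precede it form a set in $\mathit{May}_j$. This semantics is hierarchical. Its denials are permitted because $\mathit{May}_j$ is upward closed, and its admissions are permitted by the condition on $\prec$.

Conversely, try to build the order from its first element on. Let $R$ be the set of principals not yet placed. Place next any $j\in R$ such that $V\setminus R\in\mathit{May}_j$ for all $V\in\mathit{Must}_j$. If this is always possible, we obtain the required order.

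Otherwise we reach a nonempty $R$ in which every $j$ has a set $V_j\in\mathit{Must}_j$ with $V_j\setminus R\notin\mathit{May}_j$. Let $y$ consist of the revocations of each $j\in R$ by the members of $V_j\setminus R$. Let $g_j=\emptyset$, and let $h_j$ consist of the revocations of $j$ by the members of $V_j\cap R$. Principals outside $R$ are not revoked in any $y\cup z$, so they belong to every correct set. By Lemma A.2 there is no correct isolating lottery.

In a threshold policy, the first principal $j$ of any order has $N\setminus\{j\}\in\mathit{Must}_j$ and $\emptyset\notin\mathit{May}_j$. So no suitable order exists. ∎

## Appendix B. Proof of Theorem 5.4

We use induction on $|x|$, and write $x-e$ for $x\setminus\{e\}$. Let $S=F(x)$, let $(L,U)$ be the well-founded model of $x$, and put $W=U\setminus L$. Suppose that $S\not\subseteq L$.

For $e\in x$ with issuer $k$, accountability and the induction hypothesis give
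$$S\subseteq L(x-e)\ \text{ if }k\notin S,\qquad k\in L(x-e)\ \text{ if }k\in S.\tag{B}$$
If $k\notin L$, then in both cases $L(x-e)\not\subseteq L$. With $\Theta$ as in the proof of Theorem 5.3, it follows that
$$\Theta_{x-e}(L)\not\subseteq L\quad\text{for every $e\in x$ issued outside $L$.}\tag{C}$$

Call a path of delegations from the owner *open* if none of its members is revoked by a member of $L$. Then $U=\Gamma_x(L)$ is the set of endpoints of open paths. Since $L=\Gamma_x(U)$, every member of $L$ has an open path inside $L$.

**Step 1: statements issued outside $L$.** Let $e\in x$ have issuer $k\notin L$ and subject $j$.

Suppose that $e$ is a revocation. Then $\Gamma_{x-e}(L)=U$, so $\Theta_{x-e}(L)$ can differ from $L$ only at $j$. By (C), $j\notin L$, and $j$ has a delegation from $L$ and no revoker in $U$ other than $k$. Since $j\notin L$, we must have $k\in U$. Since $j$ has no revoker in $L$, we have $j\in U$.

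Suppose that $e$ is a delegation. Then $\Phi_{x-e}(L,\cdot)=\Phi_x(L,\cdot)$, so (C) gives $\Gamma_{x-e}(L)\neq U$. Hence $j$ has an open path, and every open path to $j$ uses $e$. It follows that $j,k\in U$ and $j\notin L$.

In both cases $j,k\in W$.

**Step 2: the shape of $x$.** Every $j\in W$ is the subject of a statement issued outside $L$. Otherwise $j$ would have a delegation from $L$ and no revoker, and would lie in $L$.

This statement is unique, by Step 1. Two revocations are excluded because both issuers would lie in $U$. A revocation and a delegation are excluded because $j$ would have a delegation from $L$, and thus an open path that avoids the other delegation. Two delegations are excluded because a shortest open path enters $j$ only once.

Call this statement $e_j$, and its issuer $\pi(j)\in W$. There are two cases:

- if $e_j$ is a delegation, it is the only statement about $j$;
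- if $e_j$ is a revocation, the other statements about $j$ are delegations from $L$, and there is at least one.

Members of $L$ have no revokers in $L$, and by Step 1 they have none outside $L$. So responsiveness gives $L\subseteq S$. By soundness, every member of $S$ other than the owner has a delegation and no revoker in $L$. All issuers in $x$ lie in $U$, so $S\subseteq U$. Hence $S\cap W\neq\emptyset$.

**Step 3: following $\pi$.** Take any $t\in S\cap W$. Put $j_0=t$ and $j_{i+1}=\pi(j_i)$, and let $\ell$ be least such that $j_\ell\in\{j_0,\dots,j_{\ell-1}\}$. For $i\le\ell$, let $\rho_i$ be the number of revocations among $e_{j_0},\dots,e_{j_{i-1}}$.

Fix $i<\ell$ and consider the well-founded model of $x-e_{j_i}$. The members of $L$ are still true. Principal $j_i$ is true if $e_{j_i}$ is a revocation, and false if it is a delegation. For $h<i$, principal $j_h$ has the same value as $j_{h+1}$ if $e_{j_h}$ is a delegation, and the opposite value otherwise. Hence
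$$t\in L(x-e_{j_i})\quad\text{iff}\quad\rho_{i+1}\text{ is odd}.\tag{D}$$

We claim that, for $i\le\ell$, we have $j_i\in S$ iff $\rho_i$ is even. This holds for $i=0$. Assume it for some $i<\ell$.

- If $\rho_{i+1}$ is even, then $S\not\subseteq L(x-e_{j_i})$ by (D). So (B) gives $j_{i+1}\in S$.
- If $\rho_{i+1}$ is odd and $e_{j_i}$ is a revocation, then $j_i\in S$. Soundness gives $j_{i+1}\notin S$.
- If $\rho_{i+1}$ is odd and $e_{j_i}$ is a delegation, then $j_i\notin S$. Responsiveness gives $j_{i+1}\notin S$.

The cycle of $\pi$ reached from $t$ contains a revocation, since otherwise its members would have no path from the owner. By the claim, this cycle contains a member of $S$.

Now apply the same reasoning with that member as $t$. Then $j_\ell=t\in S$, so $\rho_\ell$ is even. By (D), $t\notin L(x-e_{j_{\ell-1}})$. But $e_{j_{\ell-1}}$ is issued by $t$, which contradicts (B). Therefore $S\subseteq L$. ∎
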